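# Reward-Free Learning in Low-Rank MDPs without Homogeneity: Minimax Rates in the Rank and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reward-free reinforcement learning (RL) in discounted Markov Decision Processes (MDPs) with $n$ states, $A$ actions, effective horizon $H$ and low-rank transitions. Stojanovic, Jedra and Proutiere showed that $\tilde O(nAH^4/\epsilon^2)$ samples yield $\epsilon$-optimal policies for all rewards and all initial states, provided that the transition matrices are homogeneous. We ask what low rank is worth without this proviso. With a generative model and an arbitrary kernel of rank $d$, we show that the minimax sample complexity is
$$\tilde\Theta\Big(\frac{A}{\epsilon^2}\big[n^{3/2}+ndH^2+(n+d^2)H^3\big]\Big),$$
and we attain it in polynomial time. Linear dependence on $n$ is lost, but the $n^{3/2}$ term does not involve the horizon. When each action has its own matrix of rank $r$, the same formula holds with $d=rA$ as long as $rA\le\sqrt n$, so a term quadratic in $A$ is unavoidable. For fixed $r$ and $A\ge n$, the rate becomes $n^{3/2}AH^3/\epsilon^2$.

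## 1 Introduction

Low-rank models promise to reduce the cost of learning the dynamics of an MDP from quadratic to linear in the number of states. Stojanovic, Jedra and Proutiere [19] prove this under a demanding criterion: after one exploration phase, the learner must act near-optimally for every reward and from every state. Their matrices are *homogeneous*, meaning that the rank, coherence and condition number are bounded and all entries have the same order. They also ask which power of the horizon governs the problem without structure.

Homogeneity forces every policy to mix in a bounded number of steps. It thereby excludes absorbing states, bottlenecks and exceptional state-action pairs, which are the features that make long horizons difficult. This suggests a question. *If only the rank is constrained, how many samples are needed, and which part of that cost does the horizon multiply?*

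**Contributions.** 1) We determine the cost of estimating every row of an $m\times n$ stochastic matrix of rank $r$ to $\ell_1$ accuracy $\epsilon$. It is $\tilde\Theta((m\sqrt n+r(m+n))/\epsilon^2)$. A weighted version of our estimator is the main tool for the RL results.

2) For MDPs whose kernel has rank $d$, we determine the minimax sample complexity in all five parameters $n,A,d,H,\epsilon$, up to logarithmic factors. The algorithm runs in polynomial time and needs no oracle and no assumption on coherence, singular values, mixing or reachability.

3) In the model of [19], the rank is constrained separately for each action. We determine the rate when $rA\le\sqrt n$, when $A$ or $H$ is bounded, and when $r$ is bounded and $A\ge n$. For bounded $r$, the power of $H$ that multiplies $n^{3/2}A$ is $0$, $2$ and $3$ when $A$ has order $1$, $\sqrt n$ and $n$, respectively. Outside these regimes, our bounds for this model need not match.

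**Notation.** $P_i$ is the $i$-th row of $P$, and $\|P\|_{1\to\infty}=\max_i\|P_i\|_1$. $\mathrm{Var}_i(f)$ is the variance of $f$ under $P_i$. For positive weights $\omega$, let $\langle u,v\rangle_\omega=\sum_ju_jv_j/\omega_j$, with norm $\|\cdot\|_\omega$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The symbol $\gtrsim$ hides universal constants. $\tilde O$ and $\tilde\Theta$ also hide polylogarithmic factors in the dimensions, the horizon, and the inverse accuracy and confidence parameters. Running times count arithmetic operations.

## 2 Models and Objectives

The learner has a generative model for a stochastic matrix $P$. In each round, it chooses a row $i$, possibly using past observations, and receives a fresh sample from $P_i$. It knows an upper bound on the rank.

For an MDP, $P\in\mathbb R^{nA\times n}$ has rows indexed by state-action pairs $i=(x,a)$, and $P^a\in\mathbb R^{n\times n}$ is the transition matrix of action $a$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. We consider two structures.

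**Model J: joint rank.** Here $\mathrm{rank}(P)\le d$. This is the low-rank MDP of [2], with both feature maps unrestricted.

**Model S: separate ranks.** Here $\mathrm{rank}(P^a)\le r$ for every $a$, as in [19]. This class contains Model J with $d=r$, and it is contained in Model J with $d=n\wedge rA$.

A reward is a vector $R\in[0,1]^{nA}$, and a policy maps states to actions. We write $V_R^\pi$ for the discounted value of $\pi$ and $V_R^\star$ for the optimal value. After at most $T$ samples, the learner returns a planner $R\mapsto\hat\pi(R)$. Following [19], its error is
$$\Gamma=\sup_R\big\|V^\star_R-V_R^{\hat\pi(R)}\big\|_\infty .$$
Let $T_{\rm J}(d)$ and $T_{\rm S}(r)$ be the least $T$ for which some learner has $\Gamma\le\epsilon$ with probability at least $2/3$ on every MDP of the respective class. Throughout, $n\ge100$, $A\ge2$, $\gamma\ge1/2$ and $\epsilon\le1/100$.

## 3 Matrix Estimation via Adaptive Sampling

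Let $P\in\mathbb R^{m\times n}$ be stochastic with rank at most $r$. Algorithm 1 learns a few anchor rows, fits every row in their span, and uses tests to find the rows that should supply the next anchors. A distribution $\lambda$ specifies how much each row matters.

> **Algorithm 1: Anchor, Fit and Test.**
> **Input:** a distribution $\lambda$ on $[m]$, and $\beta,t,\delta\in(0,1]$.
> Set $k=32r$ and $S=\lceil\log_4(3/(\beta\delta))\rceil$. For $s=1,\dots,S$:
> 1. Draw $\lceil8(k+\log(3S/\delta))/\beta\rceil$ rows independently from $\lambda$. For each drawn row $i$ and each $s'<s$, test $L^{s'}_i$ unless this has already been done. Use Lemma 13 with weights $\omega^{s'}$ and error probability $\delta/(16mS)$. Call a row *open* if all its tests reject. Stop if fewer than $k$ draws are open.
> 2. Take $\lceil2^{13}n/t^2\rceil$ fresh samples for each of the first $k$ open draws. Let $\mathcal U_s$ be the span of these $k$ empirical distributions. Compute its weights $\omega^s$ and projector $\Pi_s$ from Lemma 11.
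> 3. For every row $i$, set $L^s_i=\Pi_s\hat p_i$, where $\hat p_i$ is the empirical distribution of $\lceil2^{11}k/t^2\rceil$ fresh samples.
>
> **Output:** the matrices $L^s$ of the completed stages.

**Proposition 1.** *Algorithm 1 uses*
$$\tilde O\Big(\frac{r(m+n)+\sqrt n\,\big(m\wedge (r/\beta)\big)}{t^2}\Big)$$
*samples, and each $L^s$ has rank at most $32r$. With probability at least $1-\delta$,*
$$\lambda\big\{i:\min_s\|L_i^s-P_i\|_1>t\big\}\le\beta .$$

**Theorem 2.** *Let $m\ge100$ and $2\le r\le m\wedge n$, and put $T_0=(m\sqrt n+r(m+n))/\epsilon^2$.*

*(i) A polynomial-time algorithm uses $\tilde O(T_0)$ samples and returns a matrix $L$ of rank $\tilde O(r)$ such that $\|L-P\|_{1\to\infty}\le\epsilon$ with probability at least $1-\delta$.*

*(ii) Any algorithm reaching this accuracy with probability $2/3$ for all $P$ of rank at most $r$ needs $T\gtrsim T_0$.*

*(iii) If the sampled rows are chosen independently of the observations, then $T\gtrsim mn/\epsilon^2$, even for $r=2$.*

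Part (iii) covers the generative sampling scheme of [19]. Under that scheme, the rank alone gives no saving.

## 4 Reward-Free RL under a Joint Rank Constraint

Define
$$F(d)=\frac{A}{\epsilon^2}\Big[n^{3/2}+ndH^2+(n+d^2)H^3\Big].$$

**Theorem 3.** *For $5\le d\le n$, we have $T_{\rm J}(d)\gtrsim F(d)$. Conversely, Algorithm 2 below uses $\tilde O(F(d))$ samples and achieves $\Gamma\le\epsilon$ with probability at least $1-\delta$. Its exploration phase and each call to its planner take time polynomial in $n,A,H,1/\epsilon$ and $\log(1/\delta)$.*

Each term has its own cause:

- Any row may be exceptional, and testing all rows costs $n^{3/2}A/\epsilon^2$.
- Any state may be the initial one, so the $d$ coordinates of each row are needed to accuracy $\epsilon/H$.
- The term $nAH^3/\epsilon^2$ is the tabular cost of a single reward [4].
- About $d$ states can have self-loops, and they form a tabular problem of cost $d^2AH^3/\epsilon^2$.

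**Corollary 4.** (Bounded and full rank) *For bounded $d\ge5$, $T_{\rm J}(d)=\tilde\Theta\big(nA(\sqrt n+H^3)/\epsilon^2\big)$. For unstructured MDPs, $T_{\rm J}(n)=\tilde\Theta(n^2AH^3/\epsilon^2)$.*

The second statement confirms the conjecture in [19, Section 5], with degree three. It is the discounted counterpart of known episodic results [13, 23].

### 4.1 The algorithm

For a policy $\pi$ and an initial state $x_0$, the occupancy measure is $\mu^\pi_{x_0}(x,a)=\sum_{s\ge0}\gamma^s\,\mathbb P(x_s=x,a_s=a)$. Its total mass is $H$. For $g\in\mathbb R^{nA}$ and $L\in\mathbb R^{nA\times n}$, define
$$\|g\|_{\rm occ}=\max_{\pi,x_0}\sum_i\mu_{x_0}^\pi(i)|g_i|,\qquad \mathcal E(L)=\big\|(\|L_i-P_i\|_1)_i\big\|_{\rm occ},\qquad w_L(x)=\max_i|L_{i,x}| .$$
Note that $\|g\|_\infty\le\|g\|_{\rm occ}\le H\|g\|_\infty$.

**Proposition 5.** *In Model J, for $\alpha\in(0,1/100]$, a polynomial-time algorithm uses $\tilde O(nA(\sqrt n+dH^2)/\alpha^2)$ samples and returns $L$ of rank $\tilde O(d)$ such that $\mathcal E(L)\le\alpha$ with probability at least $1-\delta$.*

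> **Algorithm 2: Planning with Rounded Reference Values.**
> Set $\alpha=\epsilon/64$ and $K=\lceil\log_2H\rceil$.
>
> **Exploration.** Compute $L$ from Proposition 5 with failure probability $\delta/2$. Let $\hat P_i$ be a probability vector nearest to $L_i$ in $\ell_1$. Put $D=\mathrm{rank}(L)$, $b=\log(2nA)$ and $B=KD\log(10nAH^2)+\log(2e(K+1)/\delta)$. Build independent empirical kernels $\bar P^0,\dots,\bar P^K$, each using
> $$N_x=\big\lceil175\,\alpha^{-2}\big(bH^3+BH^2+Bw_L(x)H^3\big)\big\rceil$$
> samples at every pair $(x,a)$.
>
> **Planning for $R$.** Set $W_0=0$. For $s=0,\dots,K$, solve the Bellman equation
> $$V_s(x)=\max_a\big[R(x,a)+\gamma\bar P^s_{x,a}W_s+\gamma\hat P_{x,a}(V_s-W_s)\big],\tag{1}$$
> and let $\pi_s$ attain the maximum. Let $W_{s+1}(x)$ be the projection onto $[0,H]$ of
> $$\gamma\max_a\big[\bar P^s_{x,a}W_s+\lfloor L_{x,a}(V_s-W_s)\rfloor\big].\tag{2}$$
> **Output:** $\pi_K$.

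### 4.2 Elements of the proof

*Step 1: Separating amplitude from entropy.* The function $V^\star_R$ is within $1$ of $x\mapsto\gamma\max_aP_{x,a}V_R^\star$, and $PV^\star_R$ lies in a $d$-dimensional space. An optimal value function thus has a part of size $H$ with few degrees of freedom, and an arbitrary part of size $1$. Only the second part requires learning rows in $\ell_1$. This is why the $n^{3/2}$ term carries no horizon factor.

*Step 2: Spending accuracy where errors accumulate.* The envelope $w_L$ has mass $\tilde O(d)$, and $Hw_L$ dominates every state occupancy outside a remainder of bounded mass. We use it as the weight in Algorithm 1 and in the choice of $N_x$.

*Step 3: Handling all rewards at once.* The update (2) drops the reward and rounds a vector in the column space of $L$. As $R$ varies, $W_s$ therefore takes only $e^{\tilde O(d)}$ values, and Bernstein's inequality applies to all of them together.

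The upper bound is proved in Appendix C and the lower bound in Appendix D.

## 5 Reward-Free RL under Separate Rank Constraints

**Theorem 6.** *For $5\le r\le n$,*
$$T_{\rm S}(r)\gtrsim F(r)+\frac{A\,(rA\wedge\sqrt n)}{\epsilon^2}\Big[nH^2+(A\wedge n)H^3\Big],$$
$$T_{\rm S}(r)=\tilde O\Big(F(n\wedge rA)\ \wedge\ \frac{nA(\sqrt n+r)H^4}{\epsilon^2}\ \wedge\ \frac{rn^{3/2}AH^3}{\epsilon^2}\Big).$$
*The first two upper bounds are attained in polynomial time.*

Comparing these bounds gives the following rates.

**Corollary 7.** (Sharp regimes) *Up to logarithmic factors:*

| Regime | $\epsilon^2\,T_{\rm S}(r)$ |
|---|---|
| $rA\le\sqrt n$ | $n^{3/2}A+nrA^2H^2+nAH^3$ |
| $A$ bounded | $n^{3/2}+nrH^2+(n+r^2)H^3$ |
| $H$ bounded | $nA(\sqrt n+r)$ |
| $r$ bounded, $A\ge n$ | $n^{3/2}AH^3$ |

Each row in Model S has only $r$ coordinates, so a parameter count suggests a cost of $nrAH^2/\epsilon^2$. The first line is larger by a factor $A$. The reason is the maximum over actions at the next state: it combines the features of different actions into products, and an exceptional row can correlate with any one of these products.

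## 6 Related Work

**Low-rank matrix estimation.** Spectral estimators of transition matrices are analyzed in [22, 19], where the row-wise guarantees involve regularity assumptions. Jain and Orlitsky [11] learn any rank-$r$ distribution on $[n]^2$ from $\tilde O(nr/\epsilon^2)$ samples, which controls an average of the row errors. Adaptive sampling relaxes incoherence in [14, 20], where observations are individual entries. The idea of checking vectors against the current span and learning those that fail comes from [14]. Our subroutines adapt Lewis weights [7], an exchangeability argument for leverage scores [6], the test of [1], and minimum-distance selection [9].

**Reward-free RL.** The episodic tabular problem is studied in [13, 23, 17], linear MDPs with known features in [21], and block MDPs in [12]. Our lower bounds build on the paired perturbations of [15, 13] and the self-loops of [4]. The total variance argument is from [4]. Reference values for variance reduction appear in [18], and solving an approximate model with a corrected reward, as in (1), is the operator splitting of [16]. The new ingredient in our planner is the update (2), which makes the reference values range over a small set independent of the reward.

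**Low-rank RL.** With unknown features, [2, 5] give reward-free guarantees using a maximum-likelihood oracle over a model class $\Theta$. For a known reward, Huang and Cheng [10] recently obtained the near-optimal rate $\tilde O(H^3dA\log|\Theta|/\epsilon^2)$ in episodes. These works need no generative model, but they fix the initial state. Applying them to all low-rank kernels from every state costs at least order $n^2$. We know of no published bound for $\Gamma$ that is subquadratic in $n$ under a rank assumption alone.

## 7 Conclusion and Perspectives

Under a joint rank constraint, the statistical cost of reward-free RL with a generative model is now known up to logarithmic factors, and it is attained efficiently. Under separate constraints, one range remains open. For bounded $r$ and $\sqrt n\ll A\ll n$, our bounds differ by at most a factor $\tilde O(H\wedge(n/A))$. We also do not know a polynomial-time method achieving the last line of Corollary 7, and we have not treated large $\epsilon$.

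## Appendix A. Preliminaries

When subroutines are combined, we divide the failure probability among their calls. A procedure is aborted if it exceeds its sample budget, which can happen only after a failure.

Every occupancy measure $\mu=\mu^\pi_{x_0}$ satisfies, by telescoping,
$$\sum_{x,a}\mu(x,a)\big[f(x)-\gamma P_{x,a}f\big]=f(x_0)\qquad\text{for all }f\in\mathbb R^n.\tag{3}$$
Define $\mathrm{gap}(x,a)=V_R^\star(x)-R(x,a)-\gamma P_{x,a}V^\star_R\ge0$. Taking $f=V_R^\star$ gives
$$V_R^\star(x_0)-V_R^\pi(x_0)=\sum_{x,a}\mu(x,a)\,\mathrm{gap}(x,a).\tag{4}$$

**Lemma 8.** *Suppose that $V(x)=\max_a[R(x,a)+e_{x,a}+\gamma P_{x,a}V]$ for all $x$, and that $\pi$ attains the maximum. Then $\|V-V^\star_R\|_\infty\le\|e\|_{\rm occ}$ and $\|V^\star_R-V_R^\pi\|_\infty\le2\|e\|_{\rm occ}$.*

*Proof.* The pair $(V,\pi)$ is optimal for the reward $R+e$. Replacing $R$ by $R+e$ changes the value of any policy by at most $\|e\|_{\rm occ}$. ∎

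**Lemma 9.** *Let $W\in\mathbb R^n$ and $\alpha\le1$. Suppose that $|e_i|\le2\sqrt{g_i\mathrm{Var}_i(W)}+Hg_i$ for all $i$, where $g\ge0$ and $\|g\|_{\rm occ}\le\alpha^2/(25H^2)$. Then for every reward $R$,*
$$\gamma\|e\|_{\rm occ}\le\alpha\big(1+\|W-V_R^\star\|_\infty\big).$$

*Proof.* Let $V=V_R^\star$ and $\Delta=\|W-V\|_\infty$, and fix an occupancy measure $\mu$. We have $0\le\gamma P_{x,a}V\le V(x)\le H$. Applying (3) first to $V^2$ and then to $V$,
$$\gamma^2\sum_i\mu(i)\mathrm{Var}_i(V)\le\sum_{x,a}\mu(x,a)\big[V(x)^2-(\gamma P_{x,a}V)^2\big]\le2H\sum_{x,a}\mu(x,a)\big[V(x)-\gamma P_{x,a}V\big]\le2H^2 .$$
Hence $\gamma^2\sum_i\mu(i)\mathrm{Var}_i(W)\le4H^2+2H\Delta^2\le4H^2(1+\Delta)^2$. By Cauchy–Schwarz,
$$\gamma\sum_i\mu(i)|e_i|\le\tfrac45\alpha(1+\Delta)+\frac{\alpha^2}{25H}\le\alpha(1+\Delta).\qquad∎$$

**Lemma 10.** *If $\|L\|_{1\to\infty}\le2$, then $\sum_xw_L(x)\le2\,\mathrm{rank}(L)$. Moreover, for every $g\ge0$,*
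$$\|g\|_{\rm occ}\le(1+\mathcal E(L))\|g\|_\infty+H\max_i\sum_x|L_{i,x}|\max_ag_{x,a}.\tag{5}$$

*Proof.* Choose $\mathrm{rank}(L)$ rows spanning the largest volume, as in [3]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $w_L$ is at most the sum of their absolute values, which proves the first claim.

For the second, the state marginal of an occupancy measure satisfies
$$\mu(x)=\mathbf 1\{x=x_0\}+\gamma\sum_i\mu(i)P_{i,x}\le\mathbf 1\{x=x_0\}+\sum_i\mu(i)|P_{i,x}-L_{i,x}|+\sum_i\mu(i)|L_{i,x}| .$$
Multiply by $\max_ag_{x,a}$ and sum over $x$. ∎

## Appendix B. Matrix estimation: proofs of the upper bounds

### B.1 Four subroutines

We write $\mathrm{dist}$ for Euclidean distance.

**Lemma 11.** (Fitting) *Given a subspace $\mathcal U\subset\mathbb R^n$ of dimension at most $k$, one can compute in polynomial time weights $\omega_j\ge1/n$ with $\sum_j\omega_j\le2$ and the following property. Let $\Pi$ be the $\|\cdot\|_\omega$-orthogonal projector onto $\mathcal U$. For every distribution $p$, the empirical distribution $\hat p$ of $N$ samples satisfies*
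$$\mathbb E\|\Pi\hat p-p\|_\omega^2\le n\,\mathrm{dist}(p,\mathcal U)^2+4k/N .$$

*Proof.* The leverage scores $\tau_j=\sup_{u\in\mathcal U\setminus\{0\}}u_j^2/(\omega_j\|u\|_\omega^2)$ sum to $\dim\mathcal U$. The $j$-th unit vector $\mathbf e_j$ satisfies $\|\Pi\mathbf e_j\|^2_\omega=\tau_j/\omega_j$.

Start from $\omega_j=1/n$. While some $j$ has $\tau_j>4k\omega_j$, double $\omega_j$. This divides $\tau_j$ by at most two and decreases no other score. So every coordinate that has been doubled satisfies $k\omega_j\le\tau_j$ from then on. These coordinates have total weight at most one, and the process ends within $n\log_2n$ steps with $\sum_j\omega_j\le2$.

At the end,
$$\mathbb E\|\Pi(\hat p-p)\|_\omega^2\le N^{-1}\sum_jp_j\tau_j/\omega_j\le4k/N .$$
Also $\|\Pi p-p\|_\omega^2\le n\,\mathrm{dist}(p,\mathcal U)^2$. Conclude by Pythagoras' theorem. ∎

**Lemma 12.** (Anchors) *Let $i_0,\dots,i_k$ be i.i.d. row indices of a stochastic matrix of rank at most $r$. Let $\mathcal U$ be spanned by empirical versions $\hat p_1,\dots,\hat p_k$ of $P_{i_1},\dots,P_{i_k}$, each built from $M$ fresh samples. Then for $u>0$,*
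$$\mathbb P\big(n\,\mathrm{dist}(P_{i_0},\mathcal U)^2>u\big)\le\frac{2r}{k+1}+\frac n{Mu}.$$

*Proof.* Let $Y$ have rows $P_{i_0},\dots,P_{i_k}$, and let $G$ be the orthogonal projector onto its column space. Since $\mathrm{tr}\,G\le r$, exchangeability gives $\mathbb P(G_{00}>1/2)\le2r/(k+1)$.

Suppose $G_{00}\le1/2$. From $GY=Y$ we get $P_{i_0}=\sum_{l\ge1}c_lP_{i_l}$, where $c_l=G_{0l}/(1-G_{00})$ and $\|c\|_2^2=G_{00}/(1-G_{00})\le1$. Given the indices, $\mathbb E\|\sum_lc_l(\hat p_l-P_{i_l})\|_2^2\le1/M$. Apply Markov's inequality. ∎

**Lemma 13.** (Testing) *Let $q\in\mathbb R^n$ and $t\in(0,1]$, and let $\omega_j\ge1/n$ satisfy $\sum_j\omega_j\le2$. There is a test using $O(\sqrt n\,t^{-2}\log(2/\delta))$ samples from $p$ which, with probability at least $1-\delta$, accepts if $\|p-q\|_\omega\le t/4$ and rejects if $\|p-q\|_1>t$.*

*Proof.* Reject if $\|q\|_1>2$, which cannot occur in the first case. Otherwise set $\sigma=\omega+|q|$ and $\Delta=\|p-q\|_\sigma^2$. In the first case $\Delta\le t^2/16$. In the second $\Delta>t^2/4$, because $\sum_j\sigma_j\le4$.

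Let $\hat p,\hat p'$ be independent empirical distributions of $N=\lceil C\sqrt n/t^2\rceil$ samples, and put $Z=\langle\hat p-q,\hat p'-q\rangle_\sigma$. Then $\mathbb EZ=\Delta$. The covariance of $\hat p$ is at most $\mathrm{diag}(p)/N$. With $v=\|p/\sigma\|_2$, this gives
$$\mathrm{Var}(Z)\le2v\Delta/N+v^2/N^2,\qquad v\le\|q/\sigma\|_2+\|(p-q)/\sigma\|_2\le\sqrt n(1+\sqrt\Delta).$$
Thus $v/N\le2(\Delta\vee t^2)/C$, and $\mathrm{Var}(Z)\le8(\Delta\vee t^2)^2/C$ for $C\ge1$.

Accept when $Z\le t^2/8$. An error requires $|Z-\Delta|\ge(\Delta\vee t^2)/16$, which has probability at most $1/4$ for large $C$. Repeat and take a majority vote. ∎

**Lemma 14.** (Selection) *Given $q^1,\dots,q^J\in\mathbb R^n$ and $O(\eta^{-2}\log(2J/\delta))$ samples from $p$, one can select $\hat s$ such that $\|q^{\hat s}-p\|_1\le3\min_s\|q^s-p\|_1+\eta$ with probability at least $1-\delta$.*

*Proof.* Let $|v|_*=\max_{s,s'}|\langle v,\mathrm{sign}(q^s-q^{s'})\rangle|$, and choose $\hat s$ minimizing $|q^s-\hat p|_*$. By Hoeffding's inequality, $|\hat p-p|_*\le\eta/2$ with the required probability. Then for every $s$,
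$$\|q^{\hat s}-q^s\|_1=|q^{\hat s}-q^s|_*\le2|q^s-\hat p|_*\le2\|q^s-p\|_1+\eta.\qquad∎$$

### B.2 Proofs of Proposition 1 and Theorem 2(i)

The rank and sample bounds follow from the description of Algorithm 1. In particular, it tests at most $m\wedge\tilde O(r/\beta)$ distinct rows, each at most $S$ times.

For the analysis, imagine testing *every* row with fresh samples at the end of each stage. The algorithm reads only the outcomes it needs, so its law is unchanged. Let $I_s$ be the set of rows rejected at all stages $1,\dots,s$, with $I_0=[m]$.

Condition on the first $s-1$ stages and on not stopping at stage $s$. The anchors are then i.i.d. from $\lambda(\cdot\mid I_{s-1})$. Let $i_0$ be another independent draw from this law. By Lemma 12, $n\,\mathrm{dist}(P_{i_0},\mathcal U_s)^2\le t^2/512$ with probability at least $7/8$. On this event, Lemma 11 and Markov's inequality give $\|L^s_{i_0}-P_{i_0}\|_{\omega^s}\le t/4$ with probability at least $15/16$. The test then accepts with probability at least $15/16$. So the conditional expectation of $\lambda(I_s)$ is at most $\lambda(I_{s-1})/4$.

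There are three failure events:

- All $S$ stages are completed and $\lambda(I_S)>\beta$. This has probability at most $4^{-S}/\beta\le\delta/3$.
- The algorithm stops at some stage $s$ with $\lambda(I_{s-1})>\beta$. By Chernoff's bound, this has probability at most $\delta/3$.
- One of the at most $mS$ tests errs. This has probability at most $\delta/16$.

Outside these events, the rows never accepted have mass at most $\beta$, and every other row has a $t$-accurate candidate. This proves Proposition 1.

For Theorem 2(i), take $\lambda$ uniform, $\beta=1/(2m)$ and $t=\epsilon/4$, so that every row has a $t$-accurate candidate. Apply Lemma 14 to each row with $\eta=\epsilon/4$. All selected rows lie in $\sum_s\mathcal U_s$, which has dimension $\tilde O(r)$. ∎

## Appendix C. Reward-free RL: proofs of the upper bounds

### C.1 Proof of Proposition 5

Use Theorem 2(i) to obtain $L^0$ with $\|L^0-P\|_{1\to\infty}\le\alpha/16$. This costs $\tilde O(nA(\sqrt n+d)/\alpha^2)$ samples. Let $J\ge0$ be the least integer for which $\eta=2^{-J}$ satisfies $(3J+11)\eta\le\alpha/(4H)$. Then $1/\eta=\tilde O(H/\alpha)$.

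**Step 1: Refinement.** Suppose $L$ has rank $\tilde O(d)$ and $\|L-P\|_{1\to\infty}\le\alpha/4$. Put $\bar w=\sum_xw_L(x)$, so that $3/4\le\bar w=\tilde O(d)$ by Lemma 10. For each $t\in\{\eta,2\eta,4\eta,\dots,1\}$, run Algorithm 1 with
$$\lambda(x,a)=\frac{w_L(x)}{A\bar w},\qquad\beta=\frac{\eta}{tA\bar w}.$$
For each row $i$, apply Lemma 14 at accuracy $\eta$ to all resulting candidates together with $L^0_i$. Call the selected matrix $L'$. Its rank is $\tilde O(d)$, and this bound does not grow under iteration, because the only old candidate retained is $L^0$.

Since $t\ge\eta$ and $n\wedge d^2\le d\sqrt n$, the cost of one refinement is
$$\tilde O\Big(\frac{dnA+\sqrt n\,A(n\wedge d^2)}{\eta^2}\Big)=\tilde O\Big(\frac{ndAH^2}{\alpha^2}\Big).$$

**Step 2: Contraction.** Let $u_i\le\alpha/16$ be the $\ell_1$ error of the best candidate for row $i$. Proposition 1 gives $\sum_{x,a}w_L(x)\mathbf 1\{u_{x,a}>t\}\le\eta/t$ for every $t$. Also $u_i\le\eta+\sum_tt\,\mathbf 1\{u_i>t\}$. Hence, for every $i$,
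$$\sum_x|L_{i,x}|\max_au_{x,a}\le2\eta+(J+1)\eta .$$
The row errors of $L'$ satisfy $u'_i\le3u_i+\eta\le\alpha/4$. Therefore
$$\sum_x|L_{i,x}|\max_au'_{x,a}\le(3J+11)\eta\le\frac{\alpha}{4H}.$$
By (5),
$$\mathcal E(L')\le(1+\mathcal E(L))\frac\alpha4+\frac\alpha4\le\frac\alpha2+\frac{\mathcal E(L)}4 .$$
Start from $L^0$, for which $\mathcal E(L^0)\le H\alpha/16$. After $\lceil\log_4H\rceil$ refinements, the error is at most $2\alpha/3+\alpha/16\le\alpha$. ∎

### C.2 Proof of the upper bound in Theorem 3

Condition on $L$, and assume $\mathcal E(L)\le\alpha$. Then $\mathcal E(\hat P)\le2\alpha$ and $\|L-\hat P\|_{1\to\infty}\le\alpha$. Both $B$ and $\sum_xw_L(x)$ are $\tilde O(d)$, so
$$(K+1)A\sum_xN_x=\tilde O\big(A(nH^3+ndH^2+d^2H^3)/\epsilon^2\big).$$
Together with Proposition 5, this gives the sample bound. Equation (1) is the Bellman equation of the MDP with kernel $\hat P$ and reward $R+\gamma(\bar P^s-\hat P)W_s$, so it can be solved in polynomial time.

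**Step 1: Counting reference values.** Let $\mathcal F_s$ be the set of values of $W_s$ as $R$ ranges over all rewards. It depends only on $L,\bar P^0,\dots,\bar P^{s-1}$.

The corrected reward lies in $[-H,H+1]$. Hence $\|V_s-W_s\|_\infty\le2H^2$, and $z=L(V_s-W_s)$ satisfies $\|z\|_\infty\le4H^2$. The vector $\lfloor z\rfloor$ is determined by which of the inequalities $z_i\ge l$ hold, for integers $|l|\le4H^2$. These are at most $9nAH^2$ half-spaces in the $D$-dimensional column space of $L$.

A family of $M$ half-spaces in $\mathbb R^D$ has at most $\sum_{j\le D}\binom Mj\le(M+1)^D$ membership patterns. Since (2) does not otherwise involve $R$,
$$|\mathcal F_s|\le(10nAH^2)^{sD}.$$

**Step 2: Concentration.** Condition on the earlier kernels and fix $W\in\mathcal F_s$. For $i=(x,a)$, let $\xi_i$ be the least $u\ge0$ such that
$$|(\bar P^s_i-P_i)W|\le2\sqrt{u\mathrm{Var}_i(W)/N_x}+Hu/N_x .$$
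The $\xi_i$ are independent, and Bernstein's inequality gives $\mathbb P(\xi_i>u)\le2e^{-u}$. Thus
$$\mathbb Ee^{(\xi_i-b)_+/2}\le1+2e^{-b}=1+\frac1{nA},\qquad\text{so}\qquad\mathbb P\Big(\sum_i(\xi_i-b)_+>2B\Big)\le e^{1-B}.$$
By the choice of $B$, with probability at least $1-\delta/2$ this sum is at most $2B$ for all $s\le K$ and all $W\in\mathcal F_s$.

On this event, put $g_i=\xi_i/N_x\le b/N_x+(\xi_i-b)_+/N_x$. Applying (5) to the second summand,
$$\|g\|_{\rm occ}\le\frac{Hb+4B}{\min_xN_x}+2HB\max_x\frac{w_L(x)}{N_x}\le\frac{7\alpha^2}{175H^2}=\frac{\alpha^2}{25H^2}.$$
Lemma 9 now gives, simultaneously for all $R$ and $s$,
$$\gamma\|(\bar P^s-P)W_s\|_{\rm occ}\le\alpha(1+\Delta_s),\qquad\text{where }\Delta_s=\|W_s-V_R^\star\|_\infty.\tag{6}$$

**Step 3: Convergence.** Equation (1) has the form of Lemma 8 with
$$e=\gamma(\bar P^s-P)W_s+\gamma(\hat P-P)(V_s-W_s).$$
Let $E_s=\|e\|_{\rm occ}$. Lemma 8 gives $\|V_s-W_s\|_\infty\le E_s+\Delta_s$. With (6),
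$$E_s\le\alpha(1+\Delta_s)+2\alpha(E_s+\Delta_s),\qquad\text{hence}\qquad E_s\le4\alpha(1+\Delta_s).$$

The quantity (2) differs from $V_s(x)$ by at most $2+\alpha\|V_s-W_s\|_\infty$: one for the reward, one for rounding, and the rest for replacing $\hat P$ by $L$. Projection onto $[0,H]$ does not increase the distance to $V_R^\star$. Therefore
$$\Delta_{s+1}\le E_s+2+\alpha(E_s+\Delta_s)\le2+9\alpha(1+\Delta_s)\le3+\Delta_s/2 .$$
Since $\Delta_0\le H$, we obtain $\Delta_K\le7$. By Lemma 8, $\Gamma\le\sup_R2E_K\le64\alpha=\epsilon$. ∎

### C.3 Proof of the upper bounds in Theorem 6

The first bound is Theorem 3 with $d=n\wedge rA$.

For the second, apply Theorem 2(i) to each $P^a$ at accuracy $\epsilon/(4H^2)$, and replace each row by a nearest probability vector. Plan in the resulting kernel $\hat P$, with optimal value $\hat V$. Lemma 8 applies with $e=\gamma(\hat P-P)\hat V$, and $\|e\|_{\rm occ}\le\epsilon/2$.

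For the third, we use the Hellinger distance, $h^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.

**Lemma 15.** *For an $n\times n$ stochastic matrix $P$ of rank at most $r$ and $\eta\le1$, $\tilde O(rn^{3/2}/\eta^2)$ adaptive samples suffice to find a stochastic $\hat P$ with $\max_ih(P_i,\hat P_i)\le\eta$, with probability at least $1-\delta$.*

*Proof.* We use the following result of [8]. For known $q$, a test with $N=O(\sqrt n/\eta^2)$ samples distinguishes $p=q$ from $h(p,q)>\eta$ with error probability at most $1/10$. If $h^2(p,q)\le1/(100N)$, the $N$-fold products are within total variation $1/10$, so this test still accepts with probability at least $4/5$. A majority vote makes both errors negligible.

For an integer $M$, there is a family $\mathcal Q$ of stochastic matrices, with $\log|\mathcal Q|=O(rn\log(nM))$, such that every admissible $P$ satisfies $P\le(1+1/M)Q$ entrywise for some $Q\in\mathcal Q$. Indeed, the proof of Lemma 10 writes $P$ as a product of an $n\times r$ and an $r\times n$ matrix with entries in $[-1,1]$. Round the factors so that each entry of the product moves by at most $1/(2nM)$. Then add $1/(2nM)$ to every entry and normalize the rows.

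Let $I$ be the set of unfinished rows. Draw $M$ transitions from uniformly chosen rows in $I$, and let $\hat Q$ maximize the likelihood over $\mathcal Q$. Put $\bar h^2(Q)=|I|^{-1}\sum_{i\in I}h^2(P_i,Q_i)$. The square root of the likelihood ratio of $Q$ to $P$ has expectation at most $e^{-M\bar h^2(Q)/2}$, and at $\hat Q$ it is at least $e^{-1/2}$. By Markov's inequality and a union bound,
$$M\bar h^2(\hat Q)\le1+2\log(|\mathcal Q|/\delta')$$
with probability at least $1-\delta'$.

For a suitable $M=\tilde O(rnN)$, at least half of the rows in $I$ therefore have $h^2(P_i,\hat Q_i)\le1/(100N)$. Test all rows in $I$, keep the accepted estimates, and repeat on the rest. This ends after $O(\log n)$ rounds. ∎

Apply Lemma 15 to each action, with $\eta^2=\alpha^2/(25H^3)$ and $\alpha=\epsilon/4$, and plan in $\hat P$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, applied to the centered function $\hat V-P_i\hat V$, gives
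$$|(\hat P_i-P_i)\hat V|\le2\eta\sqrt{\mathrm{Var}_i(\hat V)}+H\eta^2 .$$
By Lemmas 8 and 9, $E=\gamma\|(\hat P-P)\hat V\|_{\rm occ}$ satisfies $E\le\alpha(1+E)$. Hence $\Gamma\le2\alpha/(1-\alpha)\le\epsilon$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Two information inequalities

Two instances *conflict* if no output is $\epsilon$-correct for both. We consider a learner that succeeds with probability at least $2/3$ on each instance, and write $N_i$ for its number of queries to row $i$.

**Lemma 16.** *Let $(P^z)_{z\in\{\pm1\}^J}$, with $J\ge24$, be instances such that any two at Hamming distance at least $J/4$ conflict. Suppose that $\mathrm{KL}(P^z_i\|P^0_i)\le c_i$ for some $P^0$ and all $z,i$. Then $\sum_ic_i\,\mathbb EN_i\ge J/24$ when $z$ is uniform.*

*Proof.* The parameters for which a given output is correct lie in a Hamming ball of radius $J/4$, whose uniform measure is at most $e^{-J/8}$. By Fano's inequality, the mutual information $I$ between $z$ and the transcript satisfies $2/3\le8(I+\log2)/J$. Thus $I\ge J/24$. Comparing the transcript with its law under $P^0$, the chain rule gives $I\le\sum_ic_i\mathbb EN_i$. ∎

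**Lemma 17.** *Let $P^z$, with $z$ random, conflict with $P^0$ and differ from it only in row $i$, without enlarging the support of that row. For an independent copy $z'$, put*
$$\kappa=\sum_{j:P^0_{i,j}>0}\frac{(P^z_{i,j}-P^0_{i,j})(P^{z'}_{i,j}-P^0_{i,j})}{P^0_{i,j}}.$$
*If $\mathbb Ee^{N\kappa}\le10/9$ for an integer $N\ge0$, then $\mathbb E_{P^0}N_i\ge(N+1)/6$.*

*Proof.* For $N$ samples of row $i$, the $\chi^2$ divergence of the mixture from the null is $\mathbb E(1+\kappa)^N-1\le1/9$. Their total variation distance is therefore at most $1/6$.

Consider the event that $N_i\le N$ and the output is correct for $P^0$. It depends on row $i$ only through its first $N$ samples. Its probability is at most $1/3$ under the mixture, hence at most $1/2$ under $P^0$. So $\mathbb P_{P^0}(N_i>N)\ge1/6$. ∎

On the set $[k]\times\{\pm\}$, define $q_z(j,\pm)=(1\pm\eta z_j)/(2k)$, so that $q_0$ is uniform. For sign vectors $z$, we have $\mathrm{KL}(q_z\|q_0)\le\eta^2$. If a row $q_0$ is replaced by $q_z$ with $z$ uniform, then $\kappa=\eta^2\langle z,z'\rangle/k$ and $\mathbb Ee^{N\kappa}\le e^{N^2\eta^4/(2k)}$. When these instances conflict with the null, Lemma 17 with $N=\lfloor\sqrt k/(3\eta^2)\rfloor$ gives
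$$\mathbb E_{P^0}N_i\ge\frac{\sqrt k}{18\eta^2}.\tag{7}$$

### D.2 Proof of Theorem 2(ii) and (iii)

Take $\eta=5\epsilon$, and let all rows of $P^0$ equal $q_0$. Then $\|q_z-q_0\|_1>2\epsilon$. Also $\|q_z-q_{z'}\|_1>2\epsilon$ whenever $z$ and $z'$ differ in at least $k/4$ places.

With $k=\lfloor n/2\rfloor$, perturbing one row gives rank two, and summing (7) over rows yields $T\gtrsim m\sqrt n/\epsilon^2$. Perturbing $r-1$ rows independently and applying Lemma 16 yields $T\gtrsim rn/\epsilon^2$. With $k=\lfloor r/2\rfloor$, all rows may be perturbed independently, and Lemma 16 yields $T\gtrsim rm/\epsilon^2$.

For (iii), apply Lemma 16 to perturbations of row $i$ alone, with $k=\lfloor n/2\rfloor$. This gives $\mathbb EN_i\gtrsim n/\epsilon^2$. The expectation does not depend on the instance, so we may sum over $i$. ∎

### D.3 Proof of the lower bound in Theorem 3

Fix a reference action $a_0$. Rewards not specified below are zero.

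**The term $n^{3/2}A$.** Let $k=\lfloor n/4\rfloor$ and $\eta=10\epsilon$. In $P^0$, every row is $q_0$, supported on $2k$ target states. Fix a non-target state $x$ and $a\ne a_0$, and let $P^z$ replace row $(x,a)$ by $q_z$. Its rank is two.

Give reward $(1\pm z_j)/2$ to all actions at target $(j,\pm)$. Set $R(x,a)=1/2$ and $R(x,a_0)=1/2+\gamma\eta/4$. Under $P^0$, every action other than $a_0$ has gap at least $\gamma\eta/4>\epsilon$ at $x$. Under $P^z$, action $a$ gains $\gamma\eta/2$, so $a_0$ has gap $\gamma\eta/4$. The instances conflict by (4). Summing (7) over $(x,a)$ gives $T\gtrsim n^{3/2}A/\epsilon^2$.

**The other three terms.** Let $\eta=100\epsilon/H$. Take $2k$ absorbing states $(j,\pm)$ and a set $X$ of working states. Any remaining state moves to an absorbing state. For $x\in X$, set
$$P_{x,a}=(1-p)\rho_x+p\,q_{z_{x,a}},$$
where $z_{x,a_0}=0$ and $z_{x,a}\in\{\pm1\}^k$ for $a\neq a_0$. There are $J=|X|(A-1)k$ unknown signs. We use three choices.

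| Case | $k$ | Size of $X$ | $p$ | $\rho_x$ | Rank at most | Order of $\epsilon^2J/(p\eta^2)$ |
|---|---|---|---|---|---|---|
| 1 | $\lfloor d/4\rfloor$ | $n-2k$ | $1$ | unused | $2k$ | $ndAH^2$ |
| 2 | $1$ | $n-2$ | $1/H$ | uniform on $X$ | $3$ | $nAH^3$ |
| 3 | $\lfloor d/4\rfloor$ | $k$ | $1/H$ | point mass at $x$ | $3k$ | $d^2AH^3$ |

If $J<24$ in Case 3, then $d$ is bounded and Case 2 already gives that term. Each row has divergence at most $p\eta^2$ from its unperturbed version. By Lemma 16, it remains to show that sign arrays $z,z'$ at distance at least $J/4$ conflict.

Fix $a\ne a_0$ and $y\in\{0,\pm1\}^k$. Give reward $(1\pm y_j)/2$ at $(j,\pm)$, and reward one to actions $a$ and $a_0$ on $X$. Put $\theta=\gamma pH\eta/2\le1/2$. At $x\in X$, the optimal action value of $a$ minus that of $a_0$ equals $\theta\langle y,z_{x,a}\rangle/k$. Every other action has gap at least $1-\theta\ge\theta$.

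In Cases 1 and 3, choose $(x,a)$ at which the arrays differ in at least $k/4$ places. Take $y=(z_{x,a}-z'_{x,a})/2$, and let $\nu$ be the point mass at $x$. In Case 2, choose $a$ for which they differ on at least a quarter of $X$. Take $y=1$, and let $\nu$ be uniform on $X$.

In all cases, for any policy, the sum of its gaps in the two MDPs has $\nu$-average at least $\theta/4$. Starting from $\nu$, its state occupancy on $X$ is $\nu/(1-\gamma(1-p))\ge\nu/(2p)$. By (4), its two losses sum to at least
$$\frac{\theta}{8p}=\frac{\gamma H\eta}{16}>2\epsilon .$$
So the instances conflict. ∎

### D.4 Proof of the lower bound in Theorem 6

The term $F(r)$ follows from Theorem 3. For the others, let
$$k=\Big\lfloor\frac{(r-4)\lfloor A/2\rfloor}2\wedge\frac{\sqrt n}4\Big\rfloor,\qquad\eta=\frac{100\epsilon}H,\qquad p\in\{1,1/H\}.$$
If $k=0$, then $rA$ is bounded and $F(r)$ dominates. Otherwise $k\gtrsim rA\wedge\sqrt n$.

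**Step 1: Construction.** The states are:

- a sink and a hub;
- two families $U,U'$ of *vaults*, each a copy of $[k]\times\{\pm\}$;
- a *pair state* for each $(u,u')\in U\times U'$;
- a set $X$ of sources, of size $\lfloor n/4\rfloor$ if $p=1$ and $A\wedge\lfloor n/4\rfloor$ if $p=1/H$.

These are at most $n$ states, and we pad with unused ones. Assign an action $a_u$ to each vault $u$, so that each action owns at most $r-4$ vaults, all in the same family.

Action $a_u$ keeps vault $u$ in place. At $(u,u')$, actions $a_u$ and $a_{u'}$ lead to $u$ and $u'$, respectively. Each action at the hub leads to a fixed source, and for $p=1/H$ every source is reachable in this way. In $P^0$, every action at a source leads to the hub with probability $1-p$, and otherwise to a uniform pair state. All other transitions lead to the sink.

For $y,z\in\{\pm1\}^k$, write $y(j,\pm)=\pm y_j$ on $U$, and define $z$ on $U'$ likewise. Fix a source $x$ and $a\ne a_0$. The alternative $P^{y,z}$ changes only row $(x,a)$, replacing the uniform law on pair states by
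$$\frac{1-\eta\,y(u)z(u')}{4k^2}.$$
Each action has at most $r$ distinct rows: $r-4$ leading to its vaults, one leading to the sink, the hub row, the common source row and the perturbed row. So all these instances belong to Model S.

**Step 2: Conflict.** Let $\theta=\gamma^2pH\eta/8\le1/8$, and set
$$R(u,a_u)=\tfrac{1+y(u)}2,\quad R(u',a_{u'})=\tfrac{1+z(u')}2,\quad R(x,a)=\tfrac12,\quad R(x,a_0)=\tfrac12+\theta .$$
Maximizing over the two available vaults produces a product term:
$$V_R^\star(u,u')=\frac{\gamma H}4\big(3+y(u)+z(u')-y(u)z(u')\big).$$
The functions $y$ and $z$ sum to zero on their families. Hence the perturbation raises the action value of $a$ relative to $a_0$ by $2\theta$. At $x$, every action other than $a_0$ has gap at least $\theta$ under $P^0$, while $a_0$ has gap $\theta$ under $P^{y,z}$.

Consider a policy that is $\epsilon$-optimal under $P^0$. If $p=1/H$, it must move from the hub to $x$, since any other source gives a gap of at least $\gamma/2>\epsilon$. Starting at $x$, its occupancy of $x$ in either MDP is then $1/(1-\gamma^2(1-p))\ge1/(3p)$. This bound also holds for $p=1$. By (4), the policy loses at least $\theta/(3p)\ge100\epsilon/96>\epsilon$ in one of the two MDPs.

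**Step 3: Indistinguishability.** Draw $y,z$ uniformly and independently. In Lemma 17,
$$\kappa=p\eta^2\langle y,y'\rangle\langle z,z'\rangle/k^2 .$$
Take $N=\lfloor k/(3p\eta^2)\rfloor$ and $s=Np\eta^2/k\le1/3$. Applying the sub-Gaussian bound for Rademacher sums twice,
$$\mathbb Ee^{N\kappa}\le\mathbb E\exp\Big(\frac{s^2\langle y,y'\rangle^2}{2k}\Big)\le(1-s^2)^{-1/2}\le\frac{10}9 .$$
Summing the conclusion of Lemma 17 over all $x\in X$ and $a\ne a_0$ gives
$$T\ge\frac{|X|(A-1)k}{18p\eta^2}.$$
The choices $p=1$ and $p=1/H$ give the two remaining terms. ∎
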